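# MATCHING BOUNDS ON THE HAMMING REGRET OF FEATURE RANKING FOR POSITIVE UNLABELLED MULTI-LABEL DATA WITH UNKNOWN CONSTANT PROPENSITY SCORES

Claude

*Autonomous unpublished manuscript*

We study feature ranking for positive unlabelled data with $K$ target variables. Each target has a constant but unknown propensity score, and its class prior is known to lie in an interval of length $\Delta$. The regret of $m$ selected features is the amount by which the best Hamming measure attainable with them falls short of that attainable with the best $d$ features. For $m\ge 32d$, we show that the smallest possible worst-case regret equals $\Delta(d/m)\min\{1,Kd/m\}$ up to absolute constants, both for linear and for unrestricted classifiers. The lower bound holds for every selection rule and any amount of data. One ranking attains the upper bound for all such $d$ and $m$ and all admissible propensity scores. Its construction uses a theorem on committee elections and is not claimed to be computationally efficient. We also give examples with $K=2$, $d=1$ and arbitrarily large $m$ in which the population $\ell_{2,1}$ paths of the naive and weighted risks of Teisseyre (2022) have regret at least $1/64$, although $O(m^{-2})$ is attainable.

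**Keywords:** positive and unlabelled data, multi-label classification, feature ranking, minimax regret, stable committees.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label (PU-ML) data, a positive value of the target $y_k$ is recorded only with some probability, called the propensity score. Under the SCAR (selected completely at random) assumption this probability is a constant $c_k$, the label frequency. Even then, the data do not determine $c_k$ without further assumptions (Blanchard *et al*., 2010).

Teisseyre (2022) selects a common feature set for all targets by $\ell_{2,1}$-penalized risk minimization, with the propensity score replaced by the midpoint of an interval known to contain it. The motivation is a limited feature budget, and the methods are compared by plotting the Hamming measure against the number of selected features. The experiments suggest that ignorance of $c_k$ harms prediction much more than it harms the order in which features are selected.

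We ask how good this order can be made. Suppose that a panel of diagnostic tests for $K$ underdiagnosed diseases has to be fixed now, whereas the decision rules can be tuned later, once the prevalences are known. A test is useful only if it moves a posterior probability across the decision threshold, and the position of the threshold depends on $c_k$. The best panel of $d$ tests therefore depends on $K$ unknown numbers. How much larger must a panel be to do almost as well whatever these numbers are?

**1.2. Related work.** Sechidis *et al*. (2014) and Sechidis and Brown (2018) showed that, under SCAR, independence tests and certain filter rankings can be based on the observed labels. These results concern dependence on the target, not the accuracy attainable within a budget. Sparse PU estimation has been studied for a logistic model with known prevalence (Song and Raskutti, 2020) and for a monotone single-index model with unknown prevalence (Dai *et al*., 2021). We assume no model for the posterior. Tang (2026) uses fairness criteria to share a feature budget among labels.

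The closest earlier results concern one target. Provost and Fawcett (2001) proposed keeping the classifiers on the ROC convex hull when the class prior is uncertain. A bounded planar convex hull can be approximated by $r$ of its points with error $O(r^{-2})$, and this order is optimal (Dudley, 1974; Rote, 1992; Agarwal *et al*., 2004). For $K=1$ and a fixed budget, the rate $(d/m)^2$ below is thus classical in substance. Applied target by target, these results give $(Kd/m)^2$, which says nothing until every target can have its own $d$ features.

Omniprediction (Gopalan *et al*., 2022) seeks one predictor that serves many losses; Bateni *et al*. (2026) count the linear scores needed for this. The usual squared-error potential argument in that area takes order $\varepsilon^{-2}$ rounds for accuracy $\varepsilon$, which corresponds here to a regret of order $\sqrt{d/m}$.

Our upper bound uses the theorem of Jiang *et al*. (2020) on approximately stable committees. We also adapt the classical tangent approximation argument, the Hardy–Littlewood maximal inequality and an inequality of Glaeser (1963).

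**1.3. Contribution.** Let

$$\psi(d,m)=\frac dm\,\min\Big\{1,\frac{Kd}{m}\Big\}.$$

Assume SCAR, class priors known up to intervals of length $\Delta$, and $m\ge32d$. We prove that the optimal worst-case Hamming regret is of order $\Delta\psi(d,m)$. The constants do not depend on the number of features or on how small the label frequencies are. Equivalently, for sufficiently small $\varepsilon/\Delta$, the budget needed to guarantee regret $\varepsilon$ is of order

$$d\,\min\Big\{\frac{\Delta}{\varepsilon},\sqrt{\frac{K\Delta}{\varepsilon}}\Big\}.$$

It grows like $\sqrt K$ and then stops depending on $K$. This improves on both rates mentioned in Section 1.2, and its order cannot be improved further.

Section 2 defines the regret and shows that the population versions of the methods of Teisseyre (2022) do not attain this order. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats finite samples and Section 6 discusses limitations.

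## 2. Feature selection with unknown label frequencies

**2.1. Background.** Let $\mathbf x\in\mathbb R^p$ and $\mathbf y,\mathbf s\in\{0,1\}^K$, where $s_k\le y_k$ and $P(s_k=1)>0$. Only $(\mathbf x,\mathbf s)$ is observable, and its distribution is denoted by $Q$. Write $q_k(\mathbf x)=P(y_k=1|\mathbf x)$ and $s_k(\mathbf x)=P(s_k=1|\mathbf x)$. SCAR means that $s_k(\mathbf x)=c_kq_k(\mathbf x)$ with $c_k\in(0,1]$.

The class prior is $\pi_k=P(y_k=1)=P(s_k=1)/c_k$, so bounds on $c_k$ are equivalent to bounds on $\pi_k$. We are given intervals $I_k=[\underline\pi_k,\underline\pi_k+\Delta]$ with $0<\Delta\le1$; the choice $I_k=[0,1]$ expresses no prior knowledge. A distribution $P$ of $(\mathbf x,\mathbf y,\mathbf s)$ is a *completion* of $Q$ if it satisfies SCAR, has observable marginal $Q$, and has $\pi_k\in I_k$ for every $k$.

For $T\subseteq[p]=\{1,\dots,p\}$, let $\mathcal F_T$ be a nonempty class of measurable binary classifiers depending only on $\mathbf x_T$. We require $\mathcal F_T\subseteq\mathcal F_U$ whenever $T\subseteq U$. The main examples are the family "lin" of rules $1\{b+a^\top\mathbf x_T>0\}$ and the family "all" of all measurable rules. The best Hamming measure attainable with $T$, and the regret of a set $U$, are

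$$H_P^{\mathcal F}(T)=\frac1K\sum_{k=1}^K\sup_{f\in\mathcal F_T}P(f(\mathbf x)=y_k),$$

$$\mathrm{Reg}_P^{\mathcal F}(U,d)=\max_{|T|\le d}H_P^{\mathcal F}(T)-H_P^{\mathcal F}(U).$$

The classifiers on both sides are tuned to the true distribution, so the regret measures only the loss caused by selection. Our lower bounds are proved for

$$\underline{\mathrm{Reg}}_P(U,d)=\max_{|T|\le d}H_P^{\rm lin}(T)-H_P^{\rm all}(U),$$

which is at most the regret for either of the two families.

Under SCAR, $\mathbf x$ has the same distribution given $y_k=1$ as given $s_k=1$. This yields the standard identity (cf. Elkan and Noto, 2008; du Plessis *et al*., 2014)

$$P(f=y_k)=L_{k,f}(\pi_k),\qquad L_{k,f}(\pi):=Q(f=0)+\pi\,[2Q(f=1|s_k=1)-1]. \tag{1}$$

The function $L_{k,f}$ is affine, has slope in $[-1,1]$ and is determined by $Q$.

Some restriction on the propensity score is necessary. Let $K=1$, let $\mathbf x$ be uniform on $\{-1,1\}^p$, and let $s_1(\mathbf x)\equiv1/4$. Each posterior $1/2+x_j/4$ is compatible with these data, has class prior $1/2$, and has a propensity score of at least $1/3$. For one of them, any given rule selecting $m$ features has expected regret at least $(1-m/p)/4$ with $d=1$.

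**2.2. Naive and weighted risks: Regret of the regularization path.** We consider the methods of Teisseyre (2022) at the population level, with the exact $s_k(\mathbf x)$ in the weights. Suppose that $P(s_k=1)=1/4$ and $s_k(\mathbf x)\in[1/8,3/8]$. Each method then minimizes

$$\sum_{k=1}^K E\big[\alpha(s_k(\mathbf x))\,l^+(b_k+a_k^\top\mathbf x)+\beta(s_k(\mathbf x))\,l^-(b_k+a_k^\top\mathbf x)\big]+\lambda\sum_{j=1}^p\|A_j\|_2. \tag{2}$$

Here $l^\pm(u)=\log(1+e^{\mp u})$, and the matrix $A$ has rows $a_k$ and columns $A_j$. The intercepts $b_k$ may be either free or fixed at zero. The functions $\alpha$ and $\beta$ are as follows.

| Risk | $\alpha(s)$ | $\beta(s)$ |
|---|---|---|
| Naive | $s$ | $1-s$ |
| Method 1, $w^{(1)}$ | $s$ | $(1-s)^2/(1+s)$ |
| Method 1, $w^{(2)}$ | $s$ | $(1-s)(1-8s/5)$ |
| Method 1, $w^{(3)}$ | $s$ | $(1-s)/(1+s)$ |
| Method 1, $w^{(4)}$ | $s$ | $1-8s/5$ |
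| Method 2 | $2s/(1+s)$ | $(1-s)/(1+s)$ |

In every row, $\alpha$ and $\beta$ are positive on $[1/8,3/8]$, and $\alpha'$ and $-\beta'$ take values in $[1,3]$ there.

**Theorem 1.** *Let $K=2$, $I_1=I_2=[0,1]$, and let $m$ be odd. There is a SCAR distribution $P$ with $m+1$ binary features such that, for each of the six risks and each $\lambda\ge0$, the set $U$ selected by (2) satisfies*

$$|U|\le m\quad\Longrightarrow\quad\underline{\mathrm{Reg}}_P(U,1)\ge 1/64.$$

*The same holds with independent features if $1/64$ is replaced by $1/(56\sqrt m)$.*

*Proof.* Let $p=m+1$, and let $x_p$ be a uniform sign independent of the other features. Put $Z=x_1+\dots+x_m$, $z=\operatorname{sign}Z$ and $\gamma=E|Z|/m$.

For the first assertion, obtain $x_1,\dots,x_m$ by multiplying a common uniform sign by independent signs of mean $1/2$. Then $\gamma\ge1/2$. For the second, take independent uniform signs. Hölder's inequality gives $E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}$, so $\gamma\ge1/\sqrt{3m}$. In both cases $E[x_jz]=\gamma$ for $j\le m$. Set

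$$\theta=\gamma/32,\qquad s_1(\mathbf x)=\tfrac14+\theta x_p,\qquad s_2(\mathbf x)=\tfrac14+\tfrac z8,\qquad c_1=\tfrac12,\quad c_2=1.$$

Then $q_1=1/2+2\theta x_p$ and $q_2\le3/8$. A linear rule in $x_p$ is optimal for the first target and the constant rule $0$ is optimal for the second. Hence $\underline{\mathrm{Reg}}_P(U,1)=\theta$ whenever $p\notin U$. It remains to show that $p\in U$ implies $U=[p]$.

The objective (2) is strictly convex and coercive, so its minimizer is unique. The features are centred and $x_p$ is independent of the others. By Jensen's inequality, setting $a_{11},\dots,a_{1m}$ and $a_{2p}$ to zero does not increase the risk, and it does not increase the penalty either. The problem therefore splits into two lasso problems. Symmetry and uniqueness give $a_{21}=\dots=a_{2m}$.

Let $\sigma$ be the logistic function and $\chi_b=(1-\sigma(b))\alpha-\sigma(b)\beta$, so that $1\le\chi_b'\le3$. At $a_k=0$, the derivative of the risk with respect to $a_{kj}$ is $-E[x_j\chi_{b_k}(s_k(\mathbf x))]$. For any intercept, its modulus is at most $3\theta$ when $(k,j)=(1,p)$, and at least $\gamma/8=4\theta$ when $k=2$ and $j\le m$. By the optimality conditions, $a_{1p}\ne0$ requires $\lambda<3\theta$, and for such $\lambda$ we have $a_2\neq0$. All $m+1$ features are then selected. ∎

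Every feature in this example is relevant to a target. The theorem is therefore consistent with the observation that relevant features tend to precede noise features on the path.

## 3. Lower bound: The price of unknown label frequencies

A *selection rule* produces a possibly random feature set whose distribution is determined by $Q$ and the intervals $I_k$. This covers every algorithm applied to an observable sample of any size.

**Theorem 2.** *Let $K\ge1$, $m\ge d\ge1$ and $0<\Delta\le1$. There are a distribution $Q$ with at most $4m$ features and intervals of length $\Delta$ with the following property. For every selection rule with $|U|\le m$, some completion $P$ satisfies*

$$E\,\underline{\mathrm{Reg}}_P(U,d)\ge\frac{\Delta\,\psi(d,m)}{1024}.$$

*Under this completion, linear classifiers on some $d$ features are Bayes optimal for all targets.*

*Proof.* Put $r=m/d$. If $K\ge2r$, let $G=\lceil2r\rceil\le 3r$ and $N=1$. Otherwise let $G=K$ and $N=\lceil2r/K\rceil\le4r/K$. In both cases,

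$$G\le K,\qquad 2r\le GN\le4r,\qquad \frac1{GN^2}\ge\frac{\psi(d,m)}{16}. \tag{3}$$

Divide the targets into $G$ groups, each of size at least $\lfloor K/G\rfloor\ge K/(2G)$.

*Observable distribution.* Let $J$ be uniform on $[N]$ and let $z_{ji}$, $j\in[G]$, $i\in[N]$, be uniform signs, all independent. For each pair $(j,i)$ create a block $T_{ji}$ of $d$ features by additive secret sharing. The first $d-1$ features are fresh independent variables, uniform on $\{1,2,3,4\}$. The last one is chosen so that the block sums to $4J+z_{ji}$. There are $GNd\le4m$ features, and together they determine $J$ and all the signs.

Put $\theta=\Delta/(8N)$ and $\tau_i=1/4+(2i-1)\theta$. Given $\mathbf x$, let the $s_k$ be independent, with

$$s_k(\mathbf x)=\tau_J+\theta z_{jJ}\quad\text{for }k\text{ in group }j.$$

Thus $1/4\le s_k(\mathbf x)\le(1+\Delta)/4$ and $P(s_k=1)=1/4+\Delta/8$. Take $I_k=[(1-\Delta)/2,(1+\Delta)/2]$.

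*Completions.* For each $(j,i)$ define $P_{ji}$ as follows. Let $c_k=2\tau_i$ in group $j$ and $c_k=(1+\Delta)/2$ in the other groups. Given $\mathbf x$, draw the $y_k$ independently with $q_k(\mathbf x)=s_k(\mathbf x)/c_k$, and label each positive value independently with probability $c_k$. Since $1/2\le c_k\le(1+\Delta)/2$, we have $q_k\le1$ and $|\pi_k-1/2|\le\Delta/4$. Every $P_{ji}$ is therefore a completion of the same $Q$.

Under $P_{ji}$, the targets outside group $j$ have $q_k\le1/2$, so the constant rule $0$ is Bayes optimal for them. In group $j$, we have $q_k>1/2$ exactly when $J>i$, or $J=i$ and $z_{ji}=1$. This is the event that the block $T_{ji}$ has sum greater than $4i$. Hence linear rules on $T_{ji}$ are Bayes optimal for all targets. In particular, $\underline{\mathrm{Reg}}_{P_{ji}}(U,d)\ge0$ for every $U$.

*Missing a block.* Suppose that $T_{ji}\not\subseteq U$, and condition on $J=i$. The other blocks carry no information about $z_{ji}$. If the last feature of $T_{ji}$ is missing from $U$, then $\mathbf x_U$ is independent of $z_{ji}$. If another feature is missing, then, given the remaining ones and $z_{ji}$, the last feature is uniform on four consecutive integers, and changing $z_{ji}$ shifts these integers by two. In either case, the distributions of $\mathbf x_U$ for the two values of $z_{ji}$ are at total variation distance at most $1/2$.

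For a target in group $j$, any classifier based on $\mathbf x_U$ thus disagrees with the Bayes rule with conditional probability at least $1/4$. On $\{J=i\}$ we have $|2q_k-1|=\theta/\tau_i\ge2\theta$. Consequently,

$$\underline{\mathrm{Reg}}_{P_{ji}}(U,d)\ge\frac1{2G}\cdot\frac1N\cdot\frac14\cdot2\theta=\frac{\Delta}{32GN^2}.$$

The set $U$ contains at most $r\le GN/2$ complete blocks, and its distribution is the same under all completions. Some block is therefore incomplete with probability at least $1/2$. For the corresponding completion, the expected regret is at least $\Delta/(64GN^2)$, and (3) gives the assertion. ∎

## 4. Upper bound: One ranking for all label frequencies

By (1), the best accuracy attainable with a feature set is a convex function of the class prior. We spend part of the budget on a rough approximation of these functions for each target separately. The remaining features are chosen by an election in which the voters are pairs consisting of a target and a possible class prior.

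**4.1. Auxiliary results.** In this section a prime denotes the right derivative.

**Lemma 1** (Jiang *et al*., 2020, Theorem 1). *Let $\nu$ be a finite measure on a set $\Omega$ of voters. Suppose that the utilities $u_\omega(T)\in[-\infty,\infty)$ are measurable in $\omega$ and nondecreasing in $T\subseteq[p]$. For every integer $B\ge1$ there is a set $S$ with $|S|\le B$ such that, for every $T$,*

$$\nu\{\omega:u_\omega(T)>u_\omega(S)\}\le32\,\nu(\Omega)\,|T|/B.$$

The original statement concerns finitely many voters of equal weight. To obtain this version, group the voters by the order they induce on the subsets of $[p]$ and approximate the finitely many group masses by rationals. There are finitely many sets $S$, so one of them works along a subsequence and hence in the limit.

**Lemma 2.** *Let $(v_T)$ be a finite nonempty family of convex 1-Lipschitz functions on $\mathbb R$, let $\rho_T\in[0,1]$, and put $g=\max_T(v_T-\rho_T^2)$. There are indices $T_1,\dots,T_N$ such that $\max_i v_{T_i}\ge g$ on $[0,1]$ and $\sum_i\rho_{T_i}\le3$.*

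*Proof.* Having chosen $T_1,\dots,T_{i-1}$, let $E_i$ be the set of $t\in[0,1]$ at which all the chosen functions are smaller than $g$, with $E_1=[0,1]$. Stop if $E_i$ is empty. Otherwise, since $E_i$ is relatively open, $t_i=\inf E_i$ is the limit of a strictly decreasing sequence in $E_i$. Choose an index $T_i$ that attains the maximum defining $g$ along a subsequence. It has not been chosen before, so the process ends after some number $N$ of steps. Also, $t_1\le\dots\le t_N$.

By this choice, $v_{T_i}(t_i)=g(t_i)+\rho_{T_i}^2$ and $v_{T_i}'(t_i)=g'(t_i)$. For $i<N$, continuity gives $v_{T_i}(t_{i+1})\le g(t_{i+1})$. Convexity now yields

$$g(t_i)+\rho_{T_i}^2+g'(t_i)(t_{i+1}-t_i)\le g(t_{i+1})\le g(t_i)+g'(t_{i+1})(t_{i+1}-t_i).$$

Thus $\rho_{T_i}^2\le(t_{i+1}-t_i)(g'(t_{i+1})-g'(t_i))$. The first factors sum to at most 1 and the second to at most 2. By the Cauchy–Schwarz inequality, $\sum_{i<N}\rho_{T_i}\le\sqrt2$, and the last index contributes at most 1. ∎

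The next lemma supplies the weights of the voters.

**Lemma 3.** *Let $g$ be convex and 1-Lipschitz on $\mathbb R$, and put*

$$M(t)=\sup_{h>0}\frac{g'(t+h)-g'(t)}h.$$

*(a) We have $\int_0^1\sqrt{M(t)}\,dt\le4$.*

*(b) Let $\ell$ be affine, $\rho\ge0$, and $\phi=\ell-g\le\rho^2$ on $\mathbb R$. If $\phi(t)\ge0$ and $M(t)<\infty$, then $\phi'(t)\le\rho\sqrt{2M(t)}$.*

*Proof.* (a) The supremum may be taken over rational $h$, so $M$ is measurable. The measure $\mu=dg'$ has mass at most 2. If $M(t)>\lambda$, then $t$ lies in an open interval $D$ with $\mu(D)>\lambda|D|$. Any compact subset of the union of these intervals has a finite subcover in which no point is covered more than twice. Hence $\{M>\lambda\}$ has Lebesgue measure at most $4/\lambda$, and

$$\int_0^1\sqrt{M(t)}\,dt\le\int_0^\infty\min\{1,4/z^2\}\,dz=4.$$

(b) Integrating $\phi'(t+h)\ge\phi'(t)-M(t)h$ gives

$$\rho^2\ge\phi(t+h)\ge h\phi'(t)-M(t)h^2/2\qquad(h>0).$$

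Therefore $\phi'(t)\le\inf_{h>0}\{\rho^2/h+M(t)h/2\}=\rho\sqrt{2M(t)}$. ∎

**4.2. Selection for a fixed budget.** The following result is the main step. It uses only convexity and monotonicity.

**Proposition 1.** *For $k\in[K]$ and $T\subseteq[p]$, let $V_{k,T}$ be convex and 1-Lipschitz on $\mathbb R$, with $V_{k,T}\le V_{k,T'}$ whenever $T\subseteq T'$. For every integer $B\ge1$ there is a set $U$ with $|U|\le8B$ such that*

$$\frac1K\sum_{k=1}^K\big[V_{k,T}(t_k)-V_{k,U}(t_k)\big]\le322\,\psi(|T|,B) \tag{4}$$

*for all $T$ with $|T|\le B$ and all $(t_1,\dots,t_K)\in[0,1]^K$.*

*Proof. Step 1: The left endpoints.* Write $\bar V_T=K^{-1}\sum_kV_{k,T}(0)$ and $v^*=\max_{|T|\le B}\bar V_T$. We first construct a set $W$ with $|W|\le4B$ such that either $\bar V_W\ge v^*+2$, or

$$\frac1K\sum_{k=1}^K\big[V_{k,T}(0)-V_{k,W}(0)\big]_+\le2\psi(|T|,B)\quad\text{whenever }|T|\le B. \tag{5}$$

Initially, let $W$ be the union of a set attaining $v^*$ and, for each $k$, a maximizer of $V_{k,T}(0)$ over $|T|\le B/K$. Then $|W|\le2B$ and $\bar V_W\ge v^*$. As long as neither alternative holds, add to $W$ a set $T$ violating (5). Each addition enlarges $W$, so the process ends.

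A violating set has $|T|>B/K$, because otherwise the left side of (5) vanishes. Hence $\psi(|T|,B)=|T|/B$, and by monotonicity the addition increases $\bar V_W$ by more than $2|T|/B$. Before the last addition the total increase is less than 2, so the sets added until then have total size less than $B$. The last set has size at most $B$, which gives $|W|\le4B$.

If $\bar V_W\ge v^*+2$, the Lipschitz property makes the left side of (4) nonpositive for $U=W$. From now on we assume (5).

*Step 2: Approximation for each target.* Put $\rho_T=K|T|/B$ and

$$g_k=\max_{T:\,\rho_T\le1}\big(V_{k,W\cup T}-\rho_T^2\big).$$

The function $g_k$ is convex and 1-Lipschitz, and $g_k\ge V_{k,W}$. Let $S_k$ be the union of the sets provided by Lemma 2. Then $|S_k|\le3B/K$ and $V_{k,W\cup S_k}\ge g_k$ on $[0,1]$.

*Step 3: The election.* Let $M_k$ be the function of Lemma 3 for $g_k$. On $\Omega=[K]\times[0,1]$, let $\nu$ have density $(1+\sqrt{M_k(t)})/K$. By Lemma 3(a), $\nu(\Omega)\le5$.

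Voter $(k,t)$ scores $T$ by the largest slope of a line that passes through $(t,g_k(t))$ and stays below $V_{k,T}$:

$$u_{k,t}(T)=\sup\{v:\ g_k(t)+v(z-t)\le V_{k,T}(z)\text{ for all }z\in\mathbb R\},$$

where $\sup\emptyset=-\infty$. This utility is nondecreasing in $T$. The admissible pairs $(t,v)$ form a closed subset of $[0,1]\times[-1,1]$, so it is also upper semicontinuous in $t$. Lemma 1 gives a set $S$ with $|S|\le B$ and

$$\nu\{u(T)>u(S)\}\le160\,|T|/B\quad\text{for every }T. \tag{6}$$

Let $U=W\cup S_1\cup\dots\cup S_K\cup S$. Then $|U|\le8B$ and $V_{k,U}\ge g_k$ on $[0,1]$.

*Step 4: From regret to votes.* Fix $T$ and $t_1,\dots,t_K$ as in the statement, and put

$$\eta_k=V_{k,T}(t_k)-V_{k,U}(t_k),\qquad \eta_k^0=\big[V_{k,T}(0)-V_{k,W}(0)\big]_+.$$

Consider a target with $\eta_k>\eta_k^0$. Let $\ell$ be a supporting line of $V_{k,T}$ at $t_k$, and let $\phi=\ell-g_k$. Then $\phi(0)\le\eta_k^0$ and $\phi(t_k)\ge\eta_k$. Let $t^+$ be the first point of $[0,t_k]$ at which $\phi=\eta_k$, and let $t^-$ be the last point of $[0,t^+]$ at which $\phi=\eta_k^0$. On $(t^-,t^+)$ we have $0<\phi<\eta_k$.

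Every voter $(k,t)$ with $t\in(t^-,t^+)$ strictly prefers $T$ to $S$. Indeed, the line $\ell-\phi(t)$ passes through $(t,g_k(t))$ and stays below $V_{k,T}$, so $u_{k,t}(T)\ge\ell'$. Its value at $t_k$ is $V_{k,T}(t_k)-\phi(t)$, which exceeds $V_{k,U}(t_k)$. Since $t_k>t$,

$$u_{k,t}(S)\le u_{k,t}(U)\le\frac{V_{k,U}(t_k)-g_k(t)}{t_k-t}<\ell'\le u_{k,t}(T).$$

We always have $\phi'\le2$. If $\rho_T\le1$, then also $\ell\le V_{k,W\cup T}\le g_k+\rho_T^2$ on $\mathbb R$, so Lemma 3(b) applies almost everywhere on $(t^-,t^+)$. In both cases,

$$\eta_k-\eta_k^0=\int_{t^-}^{t^+}\phi'(t)\,dt\le2\min\{1,\rho_T\}\int_{t^-}^{t^+}\big(1+\sqrt{M_k(t)}\big)\,dt.$$

The remaining targets satisfy $\eta_k\le\eta_k^0$. Averaging over $k$ and using (5) and (6), we obtain

$$\frac1K\sum_{k=1}^K\eta_k\le2\psi(|T|,B)+2\min\{1,\rho_T\}\,\frac{160|T|}B=322\,\psi(|T|,B).\qquad∎$$

**4.3. The ranking.** Doubling the budget turns these sets into a single order of the features.

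**Theorem 3.** *There is an absolute constant $C$ with the following property. For every observable distribution $Q$, intervals of length $\Delta$ and family $\mathcal F$, there is a ranking of the features whose first $m$ elements $U_m$ satisfy*

$$\mathrm{Reg}_P^{\mathcal F}(U_m,d)\le C\,\Delta\,\psi(d,m)$$

*simultaneously for all completions $P$ and all positive integers $d,m$ with $32d\le m\le p$.*

*Proof.* Define

$$V_{k,T}(t)=\Delta^{-1}\sup_{f\in\mathcal F_T}L_{k,f}(\underline\pi_k+\Delta t),\qquad t\in\mathbb R.$$

These functions do not depend on the completion, and they satisfy the assumptions of Proposition 1. Let $U^{(B)}$ be the resulting set for each power of two $B\le p$. List the elements of $U^{(1)},U^{(2)},U^{(4)},\dots$ in this order, skipping repetitions, and then append the remaining features.

Given $d$ and $m$, let $B$ be the largest power of two with $16B\le m$. Since $8(1+2+4+\dots+B)<16B$, we have $U^{(B)}\subseteq U_m$. Moreover, $B>m/32\ge d$. For a completion $P$, apply (4) with $t_k=(\pi_k-\underline\pi_k)/\Delta$. By (1), every $T$ with $|T|\le d$ satisfies

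$$H_P^{\mathcal F}(T)-H_P^{\mathcal F}(U_m)\le322\,\Delta\,\psi(d,B)\le322\cdot32^2\,\Delta\,\psi(d,m).\qquad∎$$

Theorems 2 and 3 establish the order $\Delta\psi(d,m)$ for both linear and unrestricted classifiers. The rule in Theorem 2 may be tailored to $d$ and $m$, so for $m\ge32d$ the requirement of a single ranking costs only a constant factor in the worst case.

## 5. Finite samples

Suppose that we observe $n$ independent copies of $(\mathbf x,\mathbf s)$, of which $n_k$ have $s_k=1$. Fix $d$, and let $\mathcal F_T$ consist of the linear classifiers with at most $d$ nonzero slopes, all indexed by $T$. Let $\hat L_{k,f}$ be the empirical version of $L_{k,f}$, with the conditional frequency set to zero if $n_k=0$. Applying the construction of Theorem 3 to these functions gives a ranking with initial segments $\hat U_m$.

When estimates $\hat\pi_k\in I_k$ become available, let $\hat f_k$ maximize $\hat L_{k,f}(\hat\pi_k)$ over $\mathcal F_{\hat U_m}$. The ranking does not depend on these estimates.

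**Corollary 1.** *Assume SCAR and $\pi_k\in I_k$ for all $k$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $32d\le m\le p$ and all choices of $\hat\pi_k\in I_k$,*

$$\max_{|T|\le d}H_P^{\rm lin}(T)-\frac1K\sum_{k=1}^KP(\hat f_k(\mathbf x)=y_k)\le C\Delta\psi(d,m)+\frac2K\sum_{k=1}^K\big(|\hat\pi_k-\pi_k|+\varepsilon_k\big).$$

*Here $\varepsilon_k=C'\sqrt{(d\log(ep)+\log(K/\delta))/n_k}$ for an absolute constant $C'$, and $\varepsilon_k=\infty$ if $n_k=0$.*

*Proof.* The class $\mathcal F_{[p]}$ is a union of at most $p^d$ classes of VC dimension at most $d+1$. By Sauer's lemma, its VC dimension is $O(d\log(ep))$. For a class of VC dimension $v$, frequencies in $N$ independent observations deviate uniformly from their means by $O(\sqrt{(v+\log(1/\delta))/N})$ with probability at least $1-\delta$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8).

Apply this bound, at level $\delta/(K+1)$, to the whole sample and to each of the $K$ labelled subsamples, conditioning in the latter case on the values of $s_k$. With probability at least $1-\delta$, we get $|\hat L_{k,f}(\pi_k)-L_{k,f}(\pi_k)|\le\varepsilon_k$ for all $k$ and $f$. As $\hat L_{k,f}$ is 1-Lipschitz,

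$$|\hat L_{k,f}(\hat\pi_k)-P(f=y_k)|\le|\hat\pi_k-\pi_k|+\varepsilon_k. \tag{7}$$

Inequality (4) holds at every point of $[0,1]^K$. The proof of Theorem 3 therefore shows that, for $|T|\le d$,

$$\frac1K\sum_{k=1}^K\Big[\sup_{f\in\mathcal F_T}\hat L_{k,f}(\hat\pi_k)-\hat L_{k,\hat f_k}(\hat\pi_k)\Big]\le C\Delta\psi(d,m).$$

Applying (7) to both terms completes the proof. ∎

## 6. Conclusions

Under SCAR, unknown label frequencies impose a cost on budgeted feature selection that no amount of PU data removes. For $m\ge32d$, its worst-case order in the Hamming measure is $\Delta(d/m)\min\{1,Kd/m\}$, and one ranking attains this order for all such budgets. The population paths of the naive and midpoint-weighted risks can have constant regret where the optimal order is $m^{-2}$.

The results have three main limitations. The constants are large and have not been optimized. The construction searches over feature subsets, so it provides a benchmark, and we do not know which assumptions would allow an efficient method to match it. Finally, the proofs use the decomposition of the Hamming measure over the targets and do not cover the subset accuracy.

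## References

Agarwal, P.K., Har-Peled, S. and Varadarajan, K.R. (2004). Approximating extent measures of points, *Journal of the ACM* **51**(4): 606–635.

Bateni, M., Hadizadeh, Z., Hajiaghayi, M., JafariRaviz, M. and Taherijam, S. (2026). Omniprediction with the minimum number of linear scores, arXiv:2611.30625.

Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection, *Journal of Machine Learning Research* **11**: 2973–3009.

Dai, R., Song, H., Barber, R.F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model, arXiv:2105.07587.

du Plessis, M.C., Niu, G. and Sugiyama, M. (2014). Analysis of learning from positive and unlabeled data, *Advances in Neural Information Processing Systems 27*.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10**(3): 227–236.

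Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data, *Proceedings of the 14th ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 213–220.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier* **13**(2): 203–210.

Gopalan, P., Kalai, A.T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors, *Proceedings of the 13th Innovations in Theoretical Computer Science Conference*.

Jiang, Z., Munagala, K. and Wang, K. (2020). Approximately stable committee selection, *Proceedings of the 52nd ACM Symposium on Theory of Computing*, arXiv:1910.14008.

Provost, F. and Fawcett, T. (2001). Robust classification for imprecise environments, *Machine Learning* **42**(3): 203–231.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions, *Computing* **48**: 337–361.

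Sechidis, K. and Brown, G. (2018). Simple strategies for semi-supervised feature selection, *Machine Learning* **107**(2): 357–395.

Sechidis, K., Calvo, B. and Brown, G. (2014). Statistical hypothesis testing in positive unlabelled data, *Machine Learning and Knowledge Discovery in Databases*, pp. 66–81.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*, Cambridge University Press, Cambridge.

Song, H. and Raskutti, G. (2020). PUlasso: High-dimensional variable selection with presence-only data, *Journal of the American Statistical Association* **115**(529): 334–347.

Tang, Z. (2026). One budget, many labels: A unified α-fair framework for multi-label feature selection, arXiv:2611.32200.

Teisseyre, P. (2022). Joint feature selection and classification for positive unlabelled multi-label data using weighted penalized empirical risk minimization, *International Journal of Applied Mathematics and Computer Science* **32**(2): 311–322.
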